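# Higher-order conditions for strict efficiency in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

I. Ginchev (Working Paper 2009/4, University of Insubria) characterizes the strictly efficient points of a given order of an arbitrary function between finite dimensional spaces by lower Hadamard derivatives of a scalarization. His sufficient conditions fail in every infinite dimensional domain space. We modify the limit in the derivatives, in a way that changes nothing in finite dimensions. The resulting conditions are necessary and sufficient at every order, for arbitrary functions between normed spaces, arbitrary feasible sets and arbitrary closed convex ordering cones. No compactness or Legendre type hypothesis is made. Each condition involves a direction and a linear functional. In a Banach space, one support functional per direction suffices, for every equivalent norm and every choice of these functionals, if and only if the space contains no copy of $c_0$. When the image space is a Banach space, the family of all Gerstewitz scalarizations can be used if and only if the cone is generating. For convex problems we also obtain a rule without gap in terms of variable linear multipliers.

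*Key words:* nonsmooth vector optimization, strict efficiency, higher-order conditions, uniform boundedness, James boundaries.

*2020 Math. Subject Classification:* 90C46, 90C29, 90C48, 46B20.

## 1 Introduction

Throughout, $X\ne\{0\}$ and $Y$ are real normed spaces, $Q\subset X$ is any set, $f:Q\to Y$ is any function, and $C\subset Y$ is a closed convex cone whose interior may be empty. We study the problem

$$\min{}_C\, f(x),\qquad x\in Q. \tag{1}$$

Let $\nu\ge0$ be an integer, and let $d$ denote the distance from a point to a set. A point $x^0\in Q$ is an *$i$-minimizer* (isolated minimizer, strictly efficient point) *of order $\nu$* if for some $a>0$

$$d\big(f(x)-f(x^0),-C\big)\ge a\|x-x^0\|^\nu\quad\text{for all } x\in Q\setminus\{x^0\}\text{ near }x^0 .$$

Ginchev [10, Theorem 4.1], revisiting Luu and Kien [14], treats the case $Q=X=\mathbb R^n$, $Y=\mathbb R^m$, $\operatorname{int}C\neq\emptyset$. He scalarizes $f$ over a base of the polar cone. He then proves that $x^0$ is an $i$-minimizer of order $\nu$ exactly when, in every direction, the first nonzero lower Hadamard derivative of the scalarized function is positive and has order at most $\nu$. Nothing is required of $f$, but the argument depends on the compactness of both the unit sphere and the base.

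In infinite dimensions these conditions are not sufficient, and letting the directions converge weakly does not repair them (Example 4.1). The usual remedy is to combine weak or weak\* sequential compactness with a separate Legendre or non-degeneracy condition. This is done, for instance, in the no-gap second-order theory of Christof and Wachsmuth [5].

We show that Ginchev's scheme works without such hypotheses after one change. The perturbed directions are allowed to grow, at an arbitrarily slow prescribed rate, while the value of one linear functional on them tends to 1. The uniform boundedness principle then replaces the compactness of the sphere. In finite dimensions the new derivatives coincide with the old ones, so the theorem of [10] is a special case of ours.

Section 2 scalarizes problem (1). Section 3 introduces the derivatives and treats scalar functions. Section 4 contains the main result, Theorem 4.1, together with examples. Section 5 gives the multiplier rule for convex problems. Section 6 shows that the hypotheses of the main result are necessary, and Section 7 discusses related work.

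## 2 Scalarization of the vector problem

Let $C'=\{\xi\in Y^*\mid\langle\xi,y\rangle\ge0\text{ for all }y\in C\}$. Fix $x^0\in Q$. For $x\in Q$ and $e\in C$ put

$$\phi(x)=d\big(f(x)-f(x^0),-C\big),\qquad \phi_e(x)=\inf\{s\ge0\mid f(x)-f(x^0)\in se-C\}, \tag{2}$$

where $\inf\emptyset=+\infty$. Outside $Q$ both functions are set equal to $+\infty$. The function $\phi_e$ is the positive part of a Gerstewitz scalarization [8]. By the bipolar theorem,

$$\phi_e(x)=\sup\{\langle\xi,f(x)-f(x^0)\rangle\mid \xi\in C',\ \langle\xi,e\rangle\le1\},\qquad x\in Q. \tag{3}$$

In the setting of [10], every base of $C'$ has the form $\{\xi\in C'\mid\langle\xi,e\rangle=1\}$ with $e\in\operatorname{int}C$. By (3), $\phi_e$ is then the positive part of the scalar function used there.

A *scalarizing family* is a family $\Phi$ of one of the following three kinds:

- $\Phi=\{\phi\}$, with no restriction on $Y$ or $C$;
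- $\Phi=\{\phi_e\}$, for a single $e\in\operatorname{int}C$;
- $\Phi=\{\phi_e\mid e\in C\}$, where $Y$ is a Banach space and $C$ is *generating*, that is, $C-C=Y$.

The third kind covers the positive cones of all Banach lattices.

Let $\psi:X\to\mathbb R\cup\{+\infty\}$ satisfy $\psi(x^0)=0$. We call $x^0$ an $i$-minimizer of order $\nu$ for $\psi$ if $\psi(x)\ge a\|x-x^0\|^\nu$ for some $a>0$ and all $x\ne x^0$ near $x^0$. An $i$-minimizer of order $\nu$ is also one of every larger order.

**Theorem 2.1** *Let $\Phi$ be a scalarizing family.*

*(a) The point $x^0$ is an $i$-minimizer of order $\nu$ for (1) if and only if it is one for every $\psi\in\Phi$.*

*(b) If for every $\psi\in\Phi$ the point $x^0$ is an $i$-minimizer of some order depending on $\psi$, then it is an $i$-minimizer of some order for (1).*

**Proof.** For $\Phi=\{\phi\}$ this is the definition. From (2) we get $\phi\le(1+\|e\|)\phi_e$ for all $e\in C$, which gives the "only if" part of (a) in all cases.

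If $C$ contains the closed ball with center $e$ and radius $\rho>0$, then $z\in\rho^{-1}\|z\|e-C$ for all $z\in Y$. Hence $\phi_e\le\phi/\rho$, which settles the second kind.

Let $\Phi$ be of the third kind. By the Krein–Šmulian theorem on closed generating cones in Banach spaces (see [1]), there is $M$ such that every $z\in Y$ lies in $c-C$ for some $c\in C$ with $\|c\|\le M\|z\|$. We claim:

$$\text{if }\varepsilon_j>0\text{ and }\phi(x_j)<2^{-j}\varepsilon_j\text{ for all }j\ge1,\text{ then some }e\in C\text{ satisfies }\phi_e(x_j)\le\varepsilon_j\text{ for all }j. \tag{4}$$

Indeed, $f(x_j)-f(x^0)\in z_j-C$ with $\|z_j\|<2^{-j}\varepsilon_j$. Therefore $f(x_j)-f(x^0)\in c_j-C$ with $c_j\in C$ and $\|c_j\|\le M2^{-j}\varepsilon_j$. The series $\sum_j c_j/\varepsilon_j$ converges to some $e\in C$, and $\varepsilon_je-c_j\in C$ for every $j$. This proves (4).

Suppose $x^0$ is not an $i$-minimizer of order $\nu$ for (1). Then there are points $x_j$ with $0<\|x_j-x^0\|<1/j$ to which (4) applies with $\varepsilon_j=\|x_j-x^0\|^\nu/j$. For the resulting $\phi_e$, the point $x^0$ is not an $i$-minimizer of order $\nu$. This proves (a). If $x^0$ is not an $i$-minimizer of any order for (1), the same argument with $\varepsilon_j=\|x_j-x^0\|^j$ proves (b). $\square$

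## 3 Optimality conditions for the scalar problem

Fix a nonincreasing function $\omega:(0,\infty)\to[1,\infty)$ such that

$$\omega(t)\to\infty\quad\text{and}\quad t\,\omega(t)\to0\qquad\text{as }t\to0^+ .$$

Its growth may be as slow as we please.

A *test* is a pair $\tau=(u,p)\in X\times X^*$ with $\|u\|=1$ and $\langle p,u\rangle=1$. A sequence $(t_j,u_j)$ in $(0,\infty)\times(X\setminus\{0\})$ is *admissible* for $\tau$ if:

- **(A1)** $t_j\to0$, $\langle p,u_j\rangle\to1$, and $\|u_j\|\le\omega(t_j)$ for large $j$;
- **(A2)** whenever a subsequence of $u_j/\|u_j\|$ converges weakly, its limit lies in $[0,\infty)\,u$.

If $t_j\to0$ and $u_j\to u$ in norm or weakly, the sequence is admissible. If $\dim X<\infty$, there are no other admissible sequences: (A2) gives $u_j/\|u_j\|\to u$, and (A1) then gives $\|u_j\|\to1$.

For an extended real function $g$ put

$$\liminf_{(t,u')\rightsquigarrow\tau}g(t,u')=\inf\Big\{\liminf_{j\to\infty}g(t_j,u_j)\ \Big|\ (t_j,u_j)\text{ is admissible for }\tau\Big\}.$$

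Let $\psi:X\to\mathbb R\cup\{+\infty\}$ with $\psi(x^0)=0$. Following the recursion of [9], define for $k=0,1,\dots$

$$\psi^{[k]}(x^0,\tau)=\liminf_{(t,u')\rightsquigarrow\tau}\frac{k!}{t^k}\Big(\psi(x^0+tu')-\sum_{i=0}^{k-1}\frac{t^i}{i!}\,\psi^{[i]}(x^0,\tau)\Big). \tag{5}$$

This derivative exists, with a value in $[-\infty,+\infty]$, when all the preceding ones exist and are finite. We use the conditions

$$\mathbb S^k(\psi,x^0,\tau):\qquad \psi^{[i]}(x^0,\tau)=0\ \text{ for }0\le i<k,\qquad \psi^{[k]}(x^0,\tau)>0 .$$

When $\dim X<\infty$, the derivatives (5) do not depend on $p$ or $\omega$. They are then the derivatives $\psi^{(k)}_-(x^0,u)$ of [9, 10], and $\mathbb S^k$ is the condition $\mathbb S^k_-$ of [10].

It is convenient to put

$$L_k(\psi,\tau)=\liminf_{(t,u')\rightsquigarrow\tau}\,t^{-k}\psi(x^0+tu').$$

**Lemma 3.1** *Condition $\mathbb S^k(\psi,x^0,\tau)$ holds if and only if $k$ is the least nonnegative integer with $L_k(\psi,\tau)>0$. It holds for some $k\le\nu$ if and only if $L_\nu(\psi,\tau)>0$.*

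**Proof.** If $L_k>0$, then $\psi(x^0+t_ju_j)$ is eventually positive along each admissible sequence. Hence $L_i\ge0$ for all $i$, and $L_i>0$ for $i\ge k$. Moreover, (5) gives $\psi^{[i]}(x^0,\tau)=i!\,L_i$ whenever the derivatives of order less than $i$ vanish. Both claims follow by induction on $i$. $\square$

Call a set $P\subset X^*\setminus\{0\}$ *bounding* if every sequence $(y_j)$ in $X$ with $\sup_j\langle p,y_j\rangle<\infty$ for each $p\in P$ is bounded. Call a family $\mathcal T$ of tests *complete* if:

- **(T1)** every unit vector $u$ occurs in some $(u,p)\in\mathcal T$;
- **(T2)** the functionals occurring in $\mathcal T$ form a bounding set.

The next lemma is our substitute for the compactness of the unit sphere.

**Lemma 3.2** *Let $h_j\in X\setminus\{0\}$ with $h_j\to0$, and let $0<\lambda_j\to\infty$.*

*(a) If $P$ is bounding, there are $p\in P$ and a subsequence along which*

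$$t_j:=\langle p,h_j\rangle>0\quad\text{and}\quad\|h_j\|\le t_j\min\{\lambda_j,\omega(t_j)\}. \tag{6}$$

*(b) If $\mathcal T$ is complete, there are $\tau=(u,p)\in\mathcal T$ and a subsequence along which (6) holds and $(t_j,h_j/t_j)$ is admissible for $\tau$.*

**Proof.** Put $r_j=\|h_j\|$, $w_j=h_j/r_j$ and $\mu_j=\min\{\lambda_j,\omega(\sqrt{r_j})\}$. Then $\mu_j\to\infty$. Suppose that some $p\in X^*$ satisfies

$$\mu_j\langle p,w_j\rangle\ge1 \tag{7}$$

along a subsequence. Then $t_j>0$ and $r_j\le\mu_jt_j$. For large $j$ we also have $t_j\le\|p\|r_j\le\sqrt{r_j}$, so $\omega(\sqrt{r_j})\le\omega(t_j)$. Thus (7) implies (6) for large $j$.

(a) The sequence $(\mu_jw_j)$ is unbounded. Hence $\sup_j\mu_j\langle p,w_j\rangle=\infty$ for some $p\in P$, and (7) holds infinitely often.

(b) With $u_j=h_j/t_j$, condition (A1) follows from (6), and $u_j/\|u_j\|=w_j$. It remains to secure (7) and (A2) together. There are two cases.

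$1^0$. *Some subsequence of $(w_j)$ converges weakly to a vector $w\neq0$.* Pass to it and put $u=w/\|w\|$. By (T1) there is $p$ with $(u,p)\in\mathcal T$. Since $\langle p,w_j\rangle\to\|w\|>0$, inequality (7) holds for large $j$. Condition (A2) holds because $w=\|w\|u$.

$2^0$. *No subsequence of $(w_j)$ has a nonzero weak limit.* By (T2) and the proof of (a), inequality (7) holds along a subsequence for some $(u,p)\in\mathcal T$. Condition (A2) holds because the only possible weak limit is $0$. $\square$

**Theorem 3.1** *Let $\psi:X\to\mathbb R\cup\{+\infty\}$ be any function with $\psi(x^0)=0$.*

*(Necessary Conditions) If $x^0$ is an $i$-minimizer of order $\nu$ for $\psi$, then every test $\tau$ satisfies $\mathbb S^k(\psi,x^0,\tau)$ for some $k\le\nu$.*

*(Sufficient Conditions) Let $\mathcal T$ be complete. Suppose that every $\tau\in\mathcal T$ satisfies $\mathbb S^k(\psi,x^0,\tau)$ for some $k=k(\tau)$. Then $\nu=\sup_{\tau\in\mathcal T}k(\tau)$ is finite, and $x^0$ is an $i$-minimizer of order $\nu$ for $\psi$.*

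**Proof.** *Necessity.* Along a sequence admissible for $\tau=(u,p)$ we have $0\ne t_ju_j\to0$ and $\liminf_j\|u_j\|\ge1/\|p\|$. The growth inequality gives $L_\nu(\psi,\tau)\ge a\|p\|^{-\nu}>0$, and Lemma 3.1 applies.

*Sufficiency.* $1^0$. *The point $x^0$ is an $i$-minimizer of some order.* Otherwise there are $h_j$ with

$$0<\|h_j\|<1/j,\qquad \psi(x^0+h_j)<\|h_j\|^j.$$

Apply Lemma 3.2(b) with $\lambda_j=1/\|h_j\|$. Along the resulting admissible subsequence $\|h_j\|^2\le t_j$, so $\psi(x^0+h_j)<t_j^{\,j/2}$. The corresponding $\tau\in\mathcal T$ therefore has $L_k(\psi,\tau)\le0$ for every $k$. By Lemma 3.1 this contradicts the hypothesis.

$2^0$. *The number $\nu$ is finite.* By Lemma 3.1, $k(\tau)$ is uniquely determined by $\tau$. Step $1^0$ and the necessary conditions bound it independently of $\tau$.

$3^0$. *The point $x^0$ is an $i$-minimizer of order $\nu$.* Otherwise there are $h_j$ with

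$$0<\|h_j\|<1/j,\qquad \psi(x^0+h_j)<j^{-\nu-1}\|h_j\|^\nu. \tag{8}$$

Lemma 3.2(b) with $\lambda_j=j$ gives $\tau\in\mathcal T$ and an admissible subsequence along which $\psi(x^0+h_j)<t_j^\nu/j$. Hence $L_\nu(\psi,\tau)\le0$, which contradicts $k(\tau)\le\nu$. $\square$

We now exhibit complete families. A *support map* $J$ assigns to each unit vector $u$ a functional $Ju$ with $\|Ju\|=\langle Ju,u\rangle=1$. For example, one may take $Ju=u$ in a Hilbert space and $Ju=\operatorname{sign}u$ in $L^1$. The family

$$\mathcal T_J=\{(u,Ju)\mid\|u\|=1\}$$

has exactly one test for each direction, as in [10].

**Theorem 3.2** *(a) In every normed space the family of all tests is complete.*

*(b) If $X$ is a Banach space with no subspace isomorphic to $c_0$, then $\mathcal T_J$ is complete for every support map $J$.*

Part (b) applies to reflexive spaces, $L^1$ spaces and spaces of measures. With two-sided bounds in the definition of a bounding set, it is Fonf's theorem on James boundaries [7]; see also [15]. We need the one-sided form, so we give a proof. It adapts Fonf's device of slightly enlarging the norm.

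**Proof.** (a) Property (T1) follows from the Hahn–Banach theorem. Every nonzero functional is a positive multiple of one occurring in a test, so (T2) is the Banach–Steinhaus theorem.

(b) Property (T1) is clear. Let $B$ be the range of $J$, and suppose (T2) fails. After passing to a subsequence, we have $0<\|y_j\|\to\infty$ and $\sup_j\langle p,y_j\rangle<\infty$ for all $p\in B$. Put $w_j=y_j/\|y_j\|$, and for $i\ge1$ put

$$B_i=\{0\}\cup\{p\in B\mid\sup_j\langle p,y_j\rangle\le i\},\qquad q_i(x)=\sup_{p\in B_i}\langle p,x\rangle,\qquad q(x)=\sup_{i\ge1}\Big(1+\frac1i\Big)q_i(x).$$

These functions are sublinear, with $0\le q_i\le\|\cdot\|$ and $q_i(w_j)\le i/\|y_j\|$. In particular $q\le2\|\cdot\|$, so $q$ is continuous. For $x\neq0$ the functional $J(x/\|x\|)$ lies in some $B_i$, whence

$$q(x)>\|x\|\qquad(x\ne0). \tag{9}$$

$1^0$. *Construction of a series.* We choose $z_1,z_2,\dots$ so that $q<1$ on each finite set

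$$F_n=\Big\{\sum_{l\in A}z_l\ \Big|\ A\subset\{1,\dots,n\}\Big\},\qquad F_0=\{0\}.$$

Suppose $z_1,\dots,z_n$ have been chosen. Put $\alpha_n=\max_{F_n}q$ and $\beta_n=\max_{F_n}\|\cdot\|$, so that $\beta_n\le\alpha_n<1$. Choose $N$, and then $j$, such that

$$\Big(1+\frac1N\Big)\frac{1+\beta_n}2<1,\qquad \alpha_n+\frac N{\|y_j\|}<1. \tag{10}$$

Set $z_{n+1}=\frac12(1-\beta_n)w_j$, and let $x\in F_n$. For $i\ge N$, the number $(1+1/i)\,q_i(x+z_{n+1})$ is at most the first expression in (10), because $\|x+z_{n+1}\|\le(1+\beta_n)/2$. For $i<N$ it is at most the second expression, by sublinearity. Hence $q<1$ on $F_{n+1}$.

$2^0$. *The contradiction.* All finite subsums of $\sum z_n$ have norm less than 1, so $\sum_n|\langle p,z_n\rangle|<\infty$ for every $p\in X^*$. By the Bessaga–Pełczyński theorem [3], such a series converges unconditionally in a Banach space without a copy of $c_0$.

The set $K$ of the sums of all its subseries is then compact, being a continuous image of $\{0,1\}^{\mathbb N}$. By continuity $q\le1$ on $K$. Thus (9) and compactness give $\beta:=\max_K\|\cdot\|<1$. But then $\|z_{n+1}\|\ge(1-\beta)/2$ for all $n$, which is impossible for a convergent series. $\square$

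## 4 Optimality conditions for the vector problem

Combining the last two sections gives the main result.

**Theorem 4.1** *Consider problem (1), with normed spaces $X$ and $Y$, arbitrary $Q$ and $f$, and a closed convex cone $C$. Let $x^0\in Q$, and let $\Phi$ be one of the scalarizing families of Section 2. Let $\mathcal T$ be a complete family of tests. In particular, $\mathcal T$ may be the family of all tests, or any $\mathcal T_J$ when $X$ is a Banach space without a copy of $c_0$.*

*(Necessary Conditions) If $x^0$ is an $i$-minimizer of order $\nu$, then for all $\psi\in\Phi$ and $\tau\in\mathcal T$ condition $\mathbb S^k(\psi,x^0,\tau)$ holds for some $k\le\nu$.*

*(Sufficient Conditions) Suppose that for all $\psi\in\Phi$ and $\tau\in\mathcal T$ condition $\mathbb S^k(\psi,x^0,\tau)$ holds for some $k=k(\psi,\tau)$. Then the numbers $k(\psi,\tau)$ are bounded, and $x^0$ is an $i$-minimizer of order $\nu$ precisely when $\nu\ge\max k(\psi,\tau)$.*

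**Proof.** Necessity follows from Theorems 2.1(a) and 3.1.

Assume the sufficient conditions. By Theorem 3.1, $x^0$ is an $i$-minimizer of some order for each $\psi\in\Phi$. By Theorem 2.1(b), it is an $i$-minimizer of some order for (1). By necessity and Lemma 3.1, every order that $x^0$ has for (1) is an upper bound for all $k(\psi,\tau)$.

Conversely, let $\nu$ be such an upper bound. Then $x^0$ has order $\nu$ for each $\psi\in\Phi$ by Theorem 3.1, and hence for (1) by Theorem 2.1(a). The two particular families of tests are complete by Theorem 3.2. $\square$

To recover [10, Theorem 4.1], take $Q=X=\mathbb R^n$, $Y=\mathbb R^m$, $\mathcal T=\mathcal T_J$ and $\Phi=\{\phi_e\}$ with $e\in\operatorname{int}C$. By Lemma 3.1, replacing a function by its positive part does not affect the conditions $\mathbb S^k$.

The sufficient conditions in terms of linear functionals, [10, Theorems 4.2 and 6.1], extend as well.

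**Corollary 4.1** *Let $\mathcal T$ be complete. For $\xi\in C'$ put $\varphi_\xi=\langle\xi,f(\cdot)-f(x^0)\rangle$ on $Q$ and $\varphi_\xi=+\infty$ elsewhere. Suppose that for every $\tau\in\mathcal T$ there are $\xi\in C'$ and $k\le\nu$ for which $\mathbb S^k(\varphi_\xi,x^0,\tau)$ holds. Then $x^0$ is an $i$-minimizer of order $\nu$ for (1).*

**Proof.** We have $\varphi_\xi\le(1+\|\xi\|)\phi$, so $L_\nu(\phi,\tau)>0$ for all $\tau\in\mathcal T$. Apply Lemma 3.1 and Theorem 4.1. $\square$

In the next three examples $Q=X$ and $x^0=0$. The first shows that the derivatives of [10] have to be changed. It also shows that $\omega$ cannot be taken bounded, even in a Hilbert space.

**Example 4.1** *Let $\dim X=\infty$, $Y=\mathbb R$, $C=\mathbb R_+$ and $\nu\ge1$. Choose unit vectors $w_n$ with no norm convergent subsequence. Put $f(w_n/n)=-1$ for all $n$, and $f(x)=\|x\|^\nu$ elsewhere. Then $0$ is not a local minimizer. Nevertheless $\mathbb S^\nu(\phi,0,\tau)$ holds for all tests if (5) is restricted to sequences with $u_j\to u$ in norm. If $w_n\to0$ weakly, the same is true when (5) is restricted to admissible sequences with $(u_j)$ bounded.*

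Suppose that $t_ju_j=w_{n_j}/n_j$ for infinitely many $j$. Along these indices $n_j\to\infty$ and $u_j/\|u_j\|=w_{n_j}$, which excludes $u_j\to u$. If $(u_j)$ is bounded and $(w_n)$ is weakly null, it gives $\langle p,u_j\rangle\to0$ along these indices, contrary to (A1). In both situations, therefore, $\phi(t_ju_j)=t_j^\nu\|u_j\|^\nu$ for large $j$, and the claims follow.

The second example computes the new derivative in a case where both the norm and the weak Hadamard derivatives give the wrong answer.

**Example 4.2** *Let $X=\ell_2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $f(x)=\sum_n x(n)^2/n^2$. For $\tau=(u,u)$ put $\sigma(u)=\sum_n n^2u(n)^2\in[1,\infty]$. Then*

$$\phi^{[0]}(0,\tau)=\phi^{[1]}(0,\tau)=0,\qquad \phi^{[2]}(0,\tau)=2/\sigma(u).$$

*Taking $u(n)$ proportional to $1/n$, Theorem 4.1 rejects $0$ as an $i$-minimizer of order 2. The second derivatives defined by norm or weak convergence of directions both equal $2f(u)$, which is positive for every unit vector $u$.*

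Here $\phi=f\ge0$, and the first two derivatives are found by taking $u_j=u$. The Cauchy–Schwarz inequality gives $\phi^{[2]}(0,\tau)\ge2/\sigma(u)$.

For the reverse inequality, let $\langle u,v\rangle=1$ and let $b_j$ be the unit coordinate vectors. Choose $s_j\to\infty$ so slowly that $s_ju(j)\to0$ and $s_j/j\to0$. Put $u_j=v+s_jb_j$, and choose $t_j\to0$ with $\|u_j\|\le\omega(t_j)$. This sequence is admissible, since $u_j/\|u_j\|\to0$ weakly, and $f(u_j)\to f(v)$.

For large $N$, let $v(n)$ be proportional to $n^2u(n)$ for $n\le N$ and zero otherwise. Then $f(v)=1/\sum_{n\le N}n^2u(n)^2$, and letting $N\to\infty$ proves the formula. The last assertion follows from the weak lower semicontinuity of $f$.

The third example shows that one base of $C'$ may not suffice when $\operatorname{int}C=\emptyset$.

**Example 4.3** *Let $X=Y=\ell_2$, let $C$ be the positive cone, and let $f(x)=(x(n)^2)_n$. Then $0$ is not an $i$-minimizer of any order for (1). It is an $i$-minimizer of order 2 for $\phi_e$ whenever $e$ is summable and has positive coordinates.*

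Indeed, $\phi(x)=\|x\|_{\ell_4}^2$ has infimum zero on every sphere of $\ell_2$ centered at $0$. On the other hand,

$$\phi_e(x)=\sup_n \frac{x(n)^2}{e(n)}\ge\frac{\|x\|^2}{\sum_ne(n)}.$$

## 5 Optimality conditions for convex functions

The conditions of [10] in terms of fixed linear functionals have a gap. For convex problems, functionals depending on $t$ give conditions without gap, for every closed convex cone.

Recall that $f$ is *$C$-convex* on a convex set $Q$ if

$$\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')\in C\qquad(x,x'\in Q,\ 0\le\lambda\le1).$$

For $p\in X^*\setminus\{0\}$ and $t>0$ put

$$Q(p,t)=\{x\in Q\mid\langle p,x-x^0\rangle=t,\ \|x-x^0\|\le t\,\omega(t)\}.$$

**Theorem 5.1** *Let $Q$ be convex, let $f$ be $C$-convex, and let $P$ be a bounding set. Then $x^0\in Q$ is an $i$-minimizer of order $\nu$ if and only if for each $p\in P$ there are $\xi(t)\in C'$, $t>0$, with $\|\xi(t)\|\le1$ and*

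$$\liminf_{t\to0^+}\ \frac1{t^\nu}\inf_{x\in Q(p,t)}\langle\xi(t),f(x)-f(x^0)\rangle>0. \tag{11}$$

*The sufficiency holds without the convexity assumptions.*

**Proof.** *Necessity.* For small $t$ we have $\phi\ge\delta(t):=a(t/\|p\|)^\nu$ on $Q(p,t)$. If $Q(p,t)$ is empty, take $\xi(t)=0$. Otherwise the set $D=f(Q(p,t))-f(x^0)+C$ is convex and misses the open ball of radius $\delta(t)$ about $0$. By separation, some $\xi(t)$ of norm 1 satisfies $\langle\xi(t),y\rangle\ge\delta(t)$ on $D$. Since $D+C=D$, we have $\xi(t)\in C'$, and (11) follows.

*Sufficiency.* If $x^0$ is not an $i$-minimizer of order $\nu$, choose $h_j$ as in (8) with $\psi=\phi$. Lemma 3.2(a) with $\lambda_j=j$ gives $p\in P$ and a subsequence along which $t_j\to0^+$, $x^0+h_j\in Q(p,t_j)$ and

$$\langle\xi(t_j),f(x^0+h_j)-f(x^0)\rangle\le\phi(x^0+h_j)<t_j^\nu/j .$$

This contradicts (11). $\square$

In $\mathbb R^n$ the $n$ coordinate functionals and the negative of their sum form a bounding set. Thus, for a convex problem, $n+1$ multiplier paths certify strict efficiency of any given order. Constant paths are not enough.

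**Example 5.1** *Let $Q=X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $f(x)=(x_2^2,\ x_1^2-x_2)$. Then $0$ is an $i$-minimizer of order 4, but for $p=(1,0)$ no constant $\xi\in C'$ satisfies (11).*

Let $\|x\|\le1$. If $|x_2|\ge x_1^2/2$, then $f_1(x)\ge\|x\|^4/16$. Otherwise $f_2(x)\ge\|x\|^2/4$. This gives order 4.

For a constant $\xi$ with $\xi_2>0$, the function $\langle\xi,f\rangle$ is negative at $(t,t^{3/2})\in Q(p,t)$ for small $t$. If $\xi_2=0$, it vanishes at $(t,0)$. By contrast, the path $\xi(t)=\frac12(1,t^2)$, $t\le1$, gives $\langle\xi(t),f(t,x_2)\rangle\ge\frac38t^4$ for all $x_2$.

## 6 Sharpness of the hypotheses

Completeness describes exactly the families of tests for which Theorem 4.1 holds.

**Theorem 6.1** *Let $\mathcal T$ be a family of tests that is not complete, and let $\nu\ge1$. Then there is a function $f:X\to\mathbb R_+$ with $f(0)=0$ such that $\mathbb S^\nu(f,0,\tau)$ holds for all $\tau\in\mathcal T$, while $0$ is not an $i$-minimizer of any order. If (T2) fails, $f$ can be chosen convex and locally Lipschitz.*

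**Proof.** Suppose that a unit vector $u^0$ does not occur in $\mathcal T$. Put $f=0$ on the ray $[0,\infty)u^0$ and $f(x)=\|x\|^\nu$ elsewhere. By (A2), the vectors $u_j$ of a sequence admissible for $\tau=(u,p)\in\mathcal T$ eventually avoid this ray. Hence $L_\nu(f,\tau)\ge\|p\|^{-\nu}$.

Suppose instead that (T2) fails, as witnessed by a sequence with $0<\|y_j\|\to\infty$. For each functional $p$ occurring in $\mathcal T$ put $M_p=\max\{\|p\|,\sup_j\langle p,y_j\rangle\}$. Let $g(x)$ be the supremum of $0$ and of all the numbers $\langle p,x\rangle/M_p$, and put $f=g^\nu$. The function $g$ is sublinear with $0\le g\le\|\cdot\|$, so $f$ is convex and locally Lipschitz. Moreover,

$$L_\nu(f,\tau)\ge M_p^{-\nu}\quad\text{for }\tau=(u,p)\in\mathcal T,\qquad g(y_j/\|y_j\|)\le1/\|y_j\|\to0.$$

In both cases the constant sequence $u_j=u$ shows that $L_k(f,\tau)=0$ for $k<\nu$, so $\mathbb S^\nu$ holds. In both cases $f$ has infimum zero on every sphere centered at $0$. $\square$

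**Theorem 6.2** *For a Banach space $X$ the following are equivalent.*

*(a) $X$ has no subspace isomorphic to $c_0$.*

*(b) For every equivalent norm on $X$ and every support map $J$ of that norm, the conclusions of Theorem 4.1 hold with $\mathcal T=\mathcal T_J$ for all problems (1).*

*If (a) fails, then (b) fails already for unconstrained, convex, locally Lipschitz scalar problems.*

**Proof.** Theorem 4.1 gives (a) $\Rightarrow$ (b).

Suppose that $T:Z\to c_0$ is an isomorphism from a subspace $Z\subset X$ onto $c_0$. Let $b_j\in Z$ be the preimages of the unit coordinate vectors. Extending each coordinate functional by the Hahn–Banach theorem, extend $T$ to a bounded operator $T:X\to\ell_\infty$. Put

$$|x|=\max\{\|Tx\|_\infty,\ d(x,Z)\}.$$

Choose $\kappa$ with $\|z\|\le\kappa\|Tz\|_\infty$ on $Z$. For all $x\in X$ and $z\in Z$,

$$\|x\|\le(1+\kappa\|T\|)\|x-z\|+\kappa\|Tx\|_\infty .$$

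Hence $|\cdot|$ is an equivalent norm.

Let $|u|=1$. If $d(u,Z)=1$, choose $Ju$ with $\langle Ju,u\rangle=1$ and $|\langle Ju,x\rangle|\le d(x,Z)$ for all $x$. Otherwise $\|Tu\|_\infty=1$. Then there are a sign $\epsilon$ and an ultrafilter $\mathcal U$ on $\mathbb N$, possibly principal, such that $\epsilon\lim_{\mathcal U}(Tu)(n)=1$. In this case put $\langle Ju,x\rangle=\epsilon\lim_{\mathcal U}(Tx)(n)$.

This defines a support map for $|\cdot|$. For each $u$, we have $\langle Ju,b_j\rangle\ne0$ for at most one $j$. The unbounded sequence $y_j=jb_j$ therefore violates (T2), and Theorem 6.1 applies. $\square$

The assumptions on the cone in the second and third scalarizing families are also necessary.

**Theorem 6.3** *Let $Y$ be a Banach space. Let either $E=C$ with $C$ not generating, or $E=\{e\}$ with $e\in C\setminus\operatorname{int}C$. Then there is a continuous $f:X\to Y$ such that $\mathbb S^0(\phi_e,0,\tau)$ holds for all $e\in E$ and all tests $\tau$, while $0$ is not an $i$-minimizer of any order.*

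**Proof.** There is a vector $y\notin[0,\infty)E-C$. In the first case this is the hypothesis. In the second case, suppose there is no such vector. Then $Y=\bigcup_{n\ge1}(ne-C)$, and Baire's theorem gives a point $c\in\operatorname{int}C$. For some $n$ we have $ne\in c+C\subset\operatorname{int}C$, a contradiction.

Put $f(0)=0$ and $f(x)=\exp(-1/\|x\|)\,y$ for $x\neq0$. Then $\phi_e(x)=+\infty$ for all $x\ne0$ and $e\in E$, whereas $\phi(x)\le\|y\|\exp(-1/\|x\|)$. $\square$

## 7 Comments

Isolated minimizers go back to Auslender [2] and Studniarski [18], and strict efficiency to Jiménez [13]. The recursion (5) and the conditions $\mathbb S^k$ follow Ginchev [9], while $L_k$ is the analogue of Studniarski's derivative. Ivanov [12] characterizes isolated minimizers of arbitrary scalar functions on finite dimensional spaces by other derivatives. Rahmo and Studniarski [17] work with lower and upper derivatives of the vector function itself.

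Scalarization by distance functions, and by Gerstewitz functions for solid cones, is standard; see [8, 11]. Durea [6] studies strict efficiency in normed spaces through scalarization and subdifferentials. No novelty is claimed for the first two families in Theorem 2.1.

The closest infinite dimensional results known to us are the second-order conditions of Christof and Wachsmuth [5]; see also [19]. They combine positivity of a weak\* derivative with a non-degeneracy condition. For order $\nu\ge1$ in a reflexive space, the analogous condition reads

$$\liminf_j\, r_j^{-\nu}\psi(x^0+r_jw_j)>0\quad\text{whenever }r_j\to0^+,\ \|w_j\|=1,\ w_j\to0\text{ weakly}. \tag{12}$$

This is the required growth in norm itself, imposed along all the sequences that weak directions cannot detect. A test $(u,p)$ only compares $\psi$ with a power of the single functional $\langle p,x-x^0\rangle$. Both the constant and the power may depend on the test.

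When (12) holds, our conditions reduce to the weak Hadamard ones. Indeed, in a reflexive space, (A1) and (A2) force every bounded subsequence of $(u_j)$ to converge weakly to $u$. Along a subsequence with $\|u_j\|\to\infty$, they force $u_j/\|u_j\|\to0$ weakly. There (12) gives $t_j^{-\nu}\psi(x^0+t_ju_j)\to\infty$, so such subsequences do not affect $L_\nu$.

The tools from functional analysis are classical. Bounding sets are a one-sided version of the weak\*-thick sets studied by Fonf [7] and Nygaard [15], and the role of $c_0$ for James boundaries is due to Fonf. A related passage from directional to uniform second-order estimates, for convex functions, occurs in Borwein and Noll [4]. What we add are the derivatives (5), the selection lemma that connects them with these tools, and the resulting optimality conditions.

The exclusion of $c_0$ loses no minimizers of smooth unconstrained problems with finitely many criteria. Let $Y=\mathbb R^m$, $\nu\ge1$, and suppose $f(x^0+h)=f(x^0)+R(h)+o(\|h\|^\nu)$, where $R$ is a continuous polynomial with $R(0)=0$. Suppose $X$ contains a sequence $(b_j)$ equivalent to the unit basis of $c_0$. Continuous scalar polynomials on $c_0$ are weakly sequentially continuous [16], so $R(tb_j)\to0$ as $j\to\infty$. Hence $\limsup_j\|f(x^0+tb_j)-f(x^0)\|=o(t^\nu)$, and $x^0$ is not an $i$-minimizer of order $\nu$.

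Finally, the derivatives (5) agree with those of [10] in finite dimensions, so they inherit the inconsistency with classical higher derivatives noted there. The question raised in [10] about Hadamard derivatives of type II is not addressed here.
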